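# Minimal record length and algebraic hardness of convolutive source separation with two-way diversity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sørensen, Van Eeghem and De Lathauwer showed that $R$ convolutively mixed sources can be separated from space × time data alone when the channels have low rank. For filters of length $L$, their method needs more than $RL$ samples. We study how far this can be lowered for generic noiseless data. We fix the number $N$ of arrays and the number $P$ of paths per source and array, and assume $NP\ge2$, $R\ge 2$, $L\ge NP+P-1$ and at least $PR$ antennas per array. For $NP=2$, the decomposition is unique if and only if there are at least $3L-1+NP^2(R-1)$ samples. For other $N,P$ and large $R,L$, we determine the threshold to within one sample. It is again of order $R+L$. For every $\varepsilon>0$ we give a polynomial-time algebraic algorithm that uses $\varepsilon RL+O(R+L)$ samples. Finally, we show that noisy codewords arise as limits of convolutive mixtures. Consequently, if learning parity with noise over large fields is hard at all rates $R^{-\delta}$, $0<\delta<1$, and $L$ is polynomially bounded in $R$, then no polynomial-time exact algebraic algorithm works between the uniqueness threshold and $R^{1-\varepsilon}L$ samples.**

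***Index Terms*—convolutive mixtures, block-Toeplitz matrix, block term decomposition, generic uniqueness, sample complexity, learning parity with noise.**

## I. Introduction

Suppose that $N$ arrays of $I$ antennas observe $R$ sources during $K$ symbol periods. Each source reaches each array along $P$ paths, and each path is a filter of length $L$. Without oversampling, the data are

$$\mathbf X^{(n)}=\sum_{r=1}^R\mathbf A^{(n,r)}\mathbf B^{(n,r)}\mathbf S^{(r)T}\in\mathbb C^{I\times K},\qquad n=1,\dots,N.\tag{1}$$

Here $\mathbf A^{(n,r)}\in\mathbb C^{I\times P}$ holds the antenna responses, $\mathbf B^{(n,r)}\in\mathbb C^{P\times L}$ holds the filters, and $\mathbf S^{(r)}\in\mathbb C^{K\times L}$ is the Toeplitz matrix of the source $\mathbf s_r\in\mathbb C^{K+L-1}$. All three are unknown.

For one source, the classical cross-relation method applies [2]. For several sources, Sørensen, Van Eeghem and De Lathauwer [1, Sec. IV-C] found that (1) can be unique although the data have only two diversities. They treated coherent channels ($N=1$) and widely separated arrays ($P=1$). Their method first computes an unstructured block-Toeplitz factorization and then a coupled or block term decomposition. The first step requires $K>RL$.

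Other work relies on independent sources [3] or on known signal subspaces [4], [5]. The generic conditions in [6] concern instantaneous mixtures. For unstructured systems, a product of the input dimension and the lag appears in the necessary record length even when the input is known [7]. We know of no uniqueness result or algorithm with a guarantee for (1) when $K\le RL$.

Put $D=NP$, $\nu=NP^2$ and $M=L-D+2$. We assume throughout that

$$D\ge2,\qquad R\ge2,\qquad L\ge D+P-1,\qquad I\ge PR.\tag{2}$$

The numbers $N$ and $P$ are fixed, and implied constants may depend on them.

Our first contribution locates the uniqueness threshold at

$$K^*=\frac{\nu(R-1)+(D+1)L-2}{D-1}.\tag{3}$$

For $D=2$, generic uniqueness holds exactly when $K>K^*$. For $D>2$, it fails when $K<K^*$, and it holds when $K>K^*$ provided $R$ and $L$ are large (Theorem IV.1).

The second contribution is an algorithm. For $2\le g\le R$, it separates generic mixtures in $(IK)^{O(1)}L^{O(g)}$ operations and one eigenvalue decomposition whenever $K$ is at least

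$$K_g=(D-1)(M-1)+\nu R+D(M-P)\lceil R/g\rceil\tag{4}$$

(Theorem III.3). The term $RL$ can thus be divided by any constant in polynomial time.

The third contribution is a reduction from learning parity with noise (LPN). Under the LPN assumption, a polynomial-time exact algebraic algorithm cannot divide $RL$ by $R^\varepsilon$ (Theorem V.1 and Corollary V.2).

Several tools come from earlier work. Lifting finds low-rank matrices planted in generic subspaces [8], and it certifies their absence from generic subspaces of any fixed relative codimension [9]. Those results do not cover our equations, which have Toeplitz structure. Multiplying by monomials in one factor is used in [10], and multiplying by Plücker coordinates in [11]. Lemma III.2 follows the Ulrich sheaf approach to resultants [12]. Comparing tangent spaces is a standard route to uniqueness [13]. Efficiently computable equations for a parametrized family are studied in [14].

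Section II collects the prerequisites. Sections III, IV and V treat the algorithm, the threshold and the lower bound. Section VI compares the results with [1], and Section VII concludes.

*Notation:* A filter is a polynomial $f(z)=\sum_l f_lz^l$, acting by $(f*\mathbf s)_k=\sum_l f_ls_{k-l}$. A vector of filters produces one row per entry. We write $a_+=\max(a,0)$. A property is *generic* if it holds outside a proper algebraic subset. The algebraic conditions considered below are constructible, so each holds generically or fails generically.

## II. Algebraic Prerequisites

### A. Data model

Write $\mathbf Y^{(n,r)}=\mathbf B^{(n,r)}\mathbf S^{(r)T}$. Stacking over $r$ gives $\mathbf X^{(n)}=\mathbf A^{(n)}\mathbf Y^{(n)}$. Stacking $\mathbf Y^{(n,r)}$ over $n$ gives $\mathbf b_r*\mathbf s_r$, where $\mathbf b_r(z)\in\mathbb C[z]^D$ lists the filters of source $r$.

The *channel* of source $r$ is $(\mathbf A^{(n,r)}\mathbf B^{(n,r)})_n$. We call (1) *unique* if every $R$-term decomposition of this form has the same channels and sources, up to order and scaling.

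*1) Reduction to $I=PR$:* Generically, all rows of $\mathbf X^{(n)}$ are combinations of the first $PR$. Every decomposition of these rows therefore extends to the others. If $K\ge PR$, the first $PR$ rows are generically independent, as one sees by taking $\mathbf B^{(n,r)}=[\mathbf I_P\ \mathbf 0]$ and sources that are impulses $P$ samples apart. The extension is then unique. We may thus take $I=PR$ and $\mathbf A^{(n)}$ nonsingular. Let $\Sigma\subseteq\mathbb C^{DR\times K}$ be the Zariski closure of the set of stacked data matrices $\mathbf X$.

*2) Monotonicity:* Generic uniqueness for $K$ implies generic uniqueness for $K+1$. The first $K$ samples determine the channels. The zero-lag taps of the $R$ channels are linearly independent, so they determine the last source samples.

*3) Parameter count:* Up to scaling, channels and sources depend on $R[\nu(R-1)+DL+K+L-2]$ parameters, while there are $DRK$ observations. Hence (1) generically has infinitely many decompositions if $K<K^*$, and $\Sigma$ is a proper subvariety if $K>K^*$.

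### B. Annihilating filters

Let $\boldsymbol\beta\in\mathbb C[z]^\rho$ be nonzero and of degree less than $L$. Dividing by the greatest common divisor of its entries leaves a vector of degree $L-1-\gamma$. We call $\gamma$ the *defect*. An *annihilator* is a polynomial vector $\mathbf a$ with $\mathbf a^T\boldsymbol\beta=0$. We use two classical facts (see, e.g., [15]).

- **(F1)** The annihilators have a basis whose degrees $m_1\le\dots\le m_{\rho-1}$, the *minimal indices*, sum to $L-1-\gamma$. Those of degree at most $m$ form a space of dimension $\sum_i(m-m_i+1)_+$.
- **(F2)** If $\mathbf a$ has coprime entries and degree $m\le j$, then $\mathbf f\mapsto\mathbf a^T\mathbf f$ maps the vectors of degree $<j$ onto the polynomials of degree $<j+m$. By transposition, the kernel of $\mathbf s\mapsto\boldsymbol\beta*\mathbf s$ has dimension $\gamma$ when $K\ge L$.

Suppose that $\boldsymbol\beta'*\mathbf s'=\boldsymbol\beta*\mathbf s$, and that $\mathbf a$ annihilates $\boldsymbol\beta'$ and has degree at most $m$. Then

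$$(\mathbf a^T\boldsymbol\beta)*\mathbf s=0\quad\text{on }K-m\text{ consecutive samples}.\tag{5}$$

Generic Toeplitz matrices have full rank. For generic $\mathbf s$, relation (5) therefore confines $\mathbf a^T\boldsymbol\beta$ to a space of dimension $(L+2m-K)_+$. If this dimension is zero for every minimal index of $\boldsymbol\beta'$, then $\boldsymbol\beta'$ is a rational multiple of $\boldsymbol\beta$. This gives the following form of the cross-relation argument [2].

**Lemma II.1.** *Let $\mathbf s$ be generic, let $\boldsymbol\beta$ have defect zero, and let $\boldsymbol\beta'*\mathbf s'=\boldsymbol\beta*\mathbf s$ with $\rho\geq2$. If all minimal indices of $\boldsymbol\beta'$ are at most $(K-L)/2$, then $(\boldsymbol\beta',\mathbf s')=(\alpha\boldsymbol\beta,\mathbf s/\alpha)$ for a scalar $\alpha$. The condition on the indices is automatic when $K\ge3L-2$.*

We also need one distinguished annihilator per source. For $\mathbf C\in\mathbb C^{D\times M}$, put $\mathbf C(y)=\mathbf C[1,y,\dots,y^{M-1}]^T$.

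**Lemma II.2.** *For every $\mathbf b\in\mathbb C[z]^D$ of degree less than $L$, the equation*

$$\mathbf C(z^{D-1})^T\mathbf b(z)=0\tag{6}$$

*has a nonzero solution. For generic $\mathbf b$, the solution is unique up to scaling and is a generic point of $\mathbb P(\mathbb C^{D\times M})$.*

*Proof.* Equation (6) imposes $(D-1)(M-1)+L=DM-1$ linear conditions, so a solution exists. Write $\mathbf b(z)=\sum_{i=0}^{D-2}z^i\mathbf p_i(z^{D-1})$. The degree bounds $d_i$ of the $\mathbf p_i$ differ by at most one and sum to $M-1$. Equation (6) says that $\mathbf C(y)^T\mathbf p_i(y)=0$ for all $i$.

For $\mathbf p_i=y^{d_i}\mathbf e_{i+1}-\mathbf e_{i+2}$, the only solutions are the multiples of

$$\mathbf C_0(y)=[1,\ y^{d_0},\ y^{d_0+d_1},\dots,\ y^{M-1}]^T.$$

This proves generic uniqueness. Moreover, $\mathbf p\mapsto\mathbf C_0^T\mathbf p$ maps the vectors of degree $\le d_i$ onto the polynomials of degree $\le d_i+M-1$, because every $d_j\le d_i+1$. Its kernel therefore varies continuously with $\mathbf C_0$. Every nearby $\mathbf C$ is thus the solution for some nearby $\mathbf b$. ∎

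### C. A vanishing lemma

Let $\mathcal S$ be the tautological subbundle on the Grassmannian $\mathrm{Gr}(P,M)$, and let $\mu_1\ge\dots\ge\mu_P$ be integers. Bott's theorem [16, Ch. 4] states the following. If some $\mu_i+P-i$ lies in $[P,M-1]$, the Schur bundle $\mathbb S_\mu\mathcal S$ has no cohomology. Otherwise its cohomology lies in degree $u(M-P)$, where $u=\#\{i:\mu_i+P-i\ge M\}$.

**Lemma II.3.** *Let $\mu_i=\lambda_i+c$, where $\lambda$ is a partition and $c\le P$ is an integer. If $H^j(\mathbb S_\mu\mathcal S)\ne0$, then $j\le|\lambda|$.*

*Proof.* We may assume $u\ge1$. If $u<P$, then $c\le\mu_{u+1}\le u$. If $u=P$, then $c\le u$ by hypothesis. Since $\mu_u\ge M-P+u$, we get $\lambda_u\ge M-P$, so $|\lambda|\ge u(M-P)=j$. ∎

## III. Separation from short records

### A. Separation leads to low-rank solutions of a linear system

Let $\mathbf W=(\mathbf W^{(1)},\dots,\mathbf W^{(N)})$, where $\mathbf W^{(n)}\in\mathbb C^{PR\times M}$ has columns $\mathbf w^{(n)}_0,\dots,\mathbf w^{(n)}_{M-1}$. The columns $\mathbf x_k^{(n)}$ of the data define $Q=K-(D-1)(M-1)$ linear forms

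$$\ell_k(\mathbf W)=\sum_{n}\sum_{m=0}^{M-1}\mathbf w_m^{(n)T}\mathbf x^{(n)}_{k-(D-1)m},\qquad K-Q<k\le K.\tag{7}$$

Let $\mathbf W_{[r]}\in\mathbb C^{D\times M}$ be the stack over $n$ of $\mathbf A^{(n,r)T}\mathbf W^{(n)}$. These blocks are linear coordinates for $\mathbf W$, and

$$\ell_k(\mathbf W)=\sum_r(u_r*\mathbf s_r)_k,\qquad u_r(z)=\mathbf W_{[r]}(z^{D-1})^T\mathbf b_r(z).\tag{8}$$

Assume that the filters are generic. Let $\mathbf W_r$ have the solution of (6) for $\mathbf b_r$ in block $r$, and zeros in the other blocks. Then $\mathcal N=\operatorname{span}(\mathbf W_1,\dots,\mathbf W_R)$ is the set on which all $u_r$ vanish. Each $\mathbf W_r$ lies in the irreducible cone

$$\mathcal V=\{\mathbf W:\operatorname{rank}\mathbf W^{(n)}\le P\text{ for all }n\},\qquad\dim\mathcal V=v_R:=\nu R+D(M-P).$$

By (2), $M>P$. Lemma II.2 then shows that, for each $n$, the matrices $\mathbf W_r^{(n)}$ have rank $P$ and pairwise distinct row spaces. A combination involving two of them has rank greater than $P$. In a tangent vector to $\mathcal V$ at $\mathbf W_r$, the rows of array $n$ outside block $r$ lie in the row space of $\mathbf W_r^{(n)}$. Consequently,

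$$\mathcal N\cap\mathcal V=\bigcup_r\mathbb C\mathbf W_r,\qquad\mathcal N\cap T_{\mathbf W_r}\mathcal V=\mathbb C\mathbf W_r.\tag{9}$$

### B. Sources made of tones

Take $(\mathbf s_r)_k=\sum_{j=1}^Q\sigma_{rj}\zeta_j^{-k}$ with distinct nonzero $\zeta_j$. By (8) and Vandermonde inversion, the $\ell_k$ span the same space as the forms

$$\eta_j(\mathbf W)=\sum_r\sigma_{rj}u_r(\zeta_j),\qquad j=1,\dots,Q.\tag{10}$$

These forms can be chosen independently of one another.

**Lemma III.1.** *Given finitely many closed algebraic cones $Z$, one can choose $q$ forms (10) such that, for each $Z$, every component of $Z\cap\{\eta_1=\dots=\eta_q=0\}$ not contained in $\mathcal N$ has dimension at most $\dim Z-q$. The $\zeta_j$ can be distinct and avoid any finite set. In particular, the intersection lies in $\mathcal N$ if $\dim Z\le q$.*

*Proof.* At a point outside $\mathcal N$, some $u_r$ is nonzero, so a generic form (10) does not vanish there. Choose the forms successively. Each lowers the dimension of every remaining component not contained in $\mathcal N$. ∎

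Apply the lemma to $\mathcal V$ and its tangent spaces at the $\mathbf W_r$. By (9), any number $q\ge v_R$ of suitable tones cuts out exactly $R$ reduced points on $\mathbb P\mathcal V$.

### C. Lifting

Fix $g\ge2$ and put $t=P(g-1)$. For $\Lambda=(\Lambda_1,\dots,\Lambda_N)\in\mathbb G:=\mathrm{Gr}(P,M)^N$, let $\boldsymbol\phi(\Lambda)$ list the monomials that have degree $t$ in the Plücker coordinates of each $\Lambda_n$. Viewing $\mathbf W$ as a column vector, define

$$\begin{aligned}\mathcal U&=\operatorname{span}\{\mathbf W\boldsymbol\phi(\Lambda)^T:\text{the rows of }\mathbf W^{(n)}\text{ lie in }\Lambda_n\text{ for all }n\},\\ \mathcal K&=\{\mathbf Z\in\mathcal U:\text{all }\ell_k\text{ vanish on all columns of }\mathbf Z\}.\end{aligned}\tag{11}$$

The space $\mathcal U$ does not depend on the data, so $\mathcal K$ is the null space of a matrix that is linear in $\mathbf X$. It contains the $R$ independent matrices $\mathbf W_r\boldsymbol\phi_r^T$, where $\boldsymbol\phi_r$ comes from the row spaces of $\mathbf W_r$.

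**Lemma III.2.** *Consider this construction for $h\le g$ sources and any $q$ linear forms. Suppose their zero scheme on $\mathbb P\mathcal V$ consists of $h$ reduced points, at which every $\mathbf W^{(n)}$ has rank $P$. Then $\dim\mathcal K\le h$.*

*Proof.* Let $\mathcal E=\bigoplus_n\mathcal S_n^{\oplus Ph}$, a bundle of rank $f=\nu h$ on $\mathbb G$. Let $\pi:\mathbb Y\to\mathbb G$ be its bundle of lines. The map $\mathbb Y\to\mathbb P\mathcal V$ is an isomorphism where all ranks equal $P$. The forms therefore cut out a scheme $\Gamma\subset\mathbb Y$ of $h$ reduced points.

Put $\mathcal L=\pi^*\mathcal O(t,\dots,t)$, and denote twists by $\mathcal O_{\mathbb Y}(1)$ in parentheses. We claim that

$$H^i(\mathbb Y,\mathcal L(-i))=0\qquad(i\ge1).\tag{12}$$

For $i<f$, all cohomology vanishes on the fibres. For $i=f+a$ with $a\ge0$, the projective bundle formula identifies the group with

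$$H^{a+1}\big(\mathbb G,\ \mathrm{Sym}^a\mathcal E\otimes\det\mathcal E\otimes\mathcal O(t,\dots,t)\big).$$

This bundle is a direct sum of products $\bigotimes_n\mathbb S_{\lambda^{(n)}+c}\,\mathcal S_n$ with $\sum_n|\lambda^{(n)}|=a$ and $c=Ph-t\le P$. By Lemma II.3 and the Künneth formula, it has no cohomology above degree $a$. This proves (12).

The twisted Koszul complex

$$\cdots\to E_1\to E_0\to\mathcal I_\Gamma\otimes\mathcal L(1)\to0,\qquad E_j=\mathcal L(-j)^{\oplus\binom q{j+1}},$$

is surjective on the right and exact away from $\Gamma$. Let $Z_j\supseteq B_j$ be the cycles and boundaries in $E_j$. Since $Z_j/B_j$ has finite support, $H^{j+1}(B_j)$ surjects onto $H^{j+1}(Z_j)$. By (12), $H^{j+1}(B_j)$ injects into $H^{j+2}(Z_{j+1})$. Descending induction gives $H^1(Z_0)=0$. The image of $H^0(\mathcal L)^q$ in $H^0(\mathcal L(1))$ thus consists of all sections vanishing on $\Gamma$, and has codimension at most $h$.

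The entries of $\boldsymbol\phi$ span $H^0(\mathcal L)$, by projective normality of Grassmannians. The dual of $\mathcal U$ is the subspace of $H^0(\mathcal L(1))$ spanned by their products with linear forms in $\mathbf W$. The dual of $\mathcal K$ is its quotient by the image just described. ∎

### D. Algorithm and uniqueness

Let $K\ge K_g$, which means $Q\ge\nu R+D(M-P)\lceil R/g\rceil$.

*Step 1: Compute $\mathcal K$.* Divide the sources into $\lceil R/g\rceil$ groups of size at most $g$. We can divide the $Q$ tones so that each group of size $h$ has at least $v_h$ tones of its own. Set $\sigma_{rj}=0$ when source $r$ and tone $j$ belong to different groups, and choose the tones of each group as in Section III-B.

Setting blocks $\mathbf W_{[r]}$ to zero preserves the generating set of $\mathcal U$. Hence $\mathcal U$ is a direct sum over the groups. Each form (10) involves only one group, so $\mathcal K$ splits in the same way. Lemma III.2 gives $\dim\mathcal K\le R$ for these sources. Nullity is upper semicontinuous, so for generic parameters

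$$\mathcal K=\operatorname{span}(\mathbf W_1\boldsymbol\phi_1^T,\dots,\mathbf W_R\boldsymbol\phi_R^T).\tag{13}$$

*Step 2: Find the $\mathbf W_r$.* For a vector $\mathbf v$, let $F_{\mathbf v}:\mathcal K\to\mathcal N$ send $\mathbf Z$ to $\mathbf Z\mathbf v$. The $\boldsymbol\phi_r$ are pairwise nonproportional. For generic $\mathbf v,\mathbf v'$, the operator $F_{\mathbf v'}F_{\mathbf v}^{-1}$ therefore has the distinct eigenvalues $\boldsymbol\phi_r^T\mathbf v'/\boldsymbol\phi_r^T\mathbf v$, with eigenvectors $\mathbf W_r$.

*Step 3: Separate, then deconvolve.* The range of $\mathbf W_r^{(n)}$ is that of the $r$th block column of $(\mathbf A^{(n)})^{-T}$. This determines $\mathbf A^{(n)}$ up to a block-diagonal factor, which can be absorbed in the filters. We obtain each $\mathbf b_r*\mathbf s_r$. A direct calculation gives

$$K_g\ge K_R=3L-1+\nu(R-1)+2(D-2)(M-2)\ge3L-2.$$

So Lemma II.1 applies, and the linear cross relations yield $\mathbf b_r$ and then $\mathbf s_r$.

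*Uniqueness.* In any other decomposition, the matrices $\widehat{\mathbf A}^{(n)}$ are nonsingular because $\mathbf X^{(n)}$ has rank $PR$. The existence part of Lemma II.2 supplies $R$ independent solutions $\widehat{\mathbf W}_r\in\mathcal V$ of the equations $\ell_k=0$. Each lifts to a nonzero element of $\mathcal K$, so it lies in $\mathcal N$ by (13). By (9), the $\widehat{\mathbf W}_r$ are the $\mathbf W_r$ up to order and scaling. Step 3 then identifies the two decompositions.

*Cost.* The vector $\boldsymbol\phi$ has length at most $M^{Dt}$. To generate $\mathcal U$, it suffices to take $\mathbf W$ with one nonzero row, equal to a basis vector of the relevant $\Lambda_n$. The entries of $\mathbf W\boldsymbol\phi^T$ are then forms of degree $Dt+1$ in the $DM$ entries of the bases, and their coefficient arrays span $\mathcal U$. All matrices involved have size $K^{O(1)}L^{O(g)}$. For fixed $L$, their size is also polynomial in $K$ and $g$. We have proved the following.

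**Theorem III.3.** *Assume (2), $2\le g\le R$ and $K\ge K_g$. Generically, (1) is unique and can be computed with $(IK)^{O(1)}L^{O(g)}$ arithmetic operations and one $R\times R$ eigenvalue decomposition. For fixed $L$, the cost is polynomial even when $g=R$.*

## IV. The minimal record length

### A. Two paths or two arrays

Let $D=2$. Then $M=L$ and $K_R=K^*+1$, so Theorem III.3 gives uniqueness for $K>K^*$. We show that uniqueness fails at $K=K^*$, where $Q=v_R-1$.

Call $\mathbf W\in\mathcal V$ *regular* if $\mathbf W_{[1]}(z)=[c_1,c_2]^T$ is nonzero with defect zero, and $\mathbf W_{[2]}\ne\mathbf 0$. The other elements form a closed cone of dimension at most $Q$. Apply Lemma III.1 to this cone, to $\mathcal V$, and to a complement of $\mathbb C\mathbf W_r$ in each tangent space. We obtain sources for which the zero set in $\mathbb P\mathcal V$ is finite, the $R$ points $\mathbf W_r$ are simple, and all other points are regular.

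The variety $\mathbb P\mathcal V$ is irreducible and spans its ambient space. Its degree is therefore at least its codimension plus one, which is $2(R-1)(L-P)+1>R$. By Bézout's theorem, a regular zero exists. It is an isolated zero of $\dim\mathbb P\mathcal V$ equations, so it persists under small changes of all parameters. A regular zero $\mathbf W$ thus exists generically.

Since $c_1,c_2$ are linearly independent, each $\mathbf A^{(n,1)T}\mathbf W^{(n)}$ has rank $P$. Hence

$$\mathbf A^{(n,r)T}\mathbf W^{(n)}=\mathbf U^{(n,r)T}\mathbf A^{(n,1)T}\mathbf W^{(n)}$$

for matrices with $\mathbf U^{(n,1)}=\mathbf I_P$ and some $\mathbf U^{(n,2)}\ne\mathbf 0$. Put $\widetilde{\mathbf Y}^{(n)}=\sum_r\mathbf U^{(n,r)}\mathbf Y^{(n,r)}$. Together these matrices have two rows $\mathbf y_1,\mathbf y_2$, and the equations $\ell_k(\mathbf W)=0$ read $c_1*\mathbf y_1+c_2*\mathbf y_2=0$.

This system has a solution space of dimension $K+L-1$. By (F2), the pairs $[c_2,-c_1]^T*\mathbf s'$ fill it. Thus

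$$\mathbf X^{(n)}=\mathbf A^{(n,1)}\widetilde{\mathbf Y}^{(n)}+\sum_{r\ge2}\big(\mathbf A^{(n,r)}-\mathbf A^{(n,1)}\mathbf U^{(n,r)}\big)\mathbf Y^{(n,r)}$$

is a decomposition of the form (1). For some $n$, the range of its second channel differs from that of every original channel. So (1) is not unique.

### B. Any fixed number of paths and arrays

Let $K=\lfloor K^*\rfloor+1$, and let $R,L$ be large in terms of $N,P$. We show that two parameter sets in a suitable dense open set $\Theta$ that give the same data are equivalent.

This suffices for generic uniqueness. The complement of $\Theta$ meets a generic fibre of the parametrization in a set of smaller dimension than any component of that fibre. So $\Theta$ is dense in the fibre, and the equivalence extends to the whole fibre by continuity.

We require that on $\Theta$ the data are a smooth point of $\Sigma$ and the differential maps onto the tangent space. This is possible by generic smoothness. We also include in $\Theta$ the generic properties established below, for every numbering of the sources. Primes refer to the second parameter set.

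*Step 1: The normal space splits by source.* Let $\mathcal C$ consist of the $\boldsymbol\Omega\in\mathbb C^{DR\times K}$ that annihilate $T_{\mathbf X}\Sigma$ under the bilinear trace pairing. Define blocks $\boldsymbol\Omega_{[r]}\in\mathbb C^{D\times K}$ as for $\mathbf W$. Varying the antenna responses requires each row of $\mathbf A^{(n)T}\boldsymbol\Omega^{(n)}$ to annihilate the rows of $\mathbf Y^{(n)}$. Varying filters and sources requires

$$\boldsymbol\Omega_{[r]}\mathbf S^{(r)}=\mathbf 0,\qquad\langle\boldsymbol\Omega_{[r]},\mathbf b_r*\mathbf s\rangle=0\ \text{ for all }\mathbf s.\tag{14}$$

Each condition involves one block. Hence $\mathcal C=\bigoplus_r\mathcal C_r$, with $\mathcal C_r$ supported in block $r$. Since $K>K^*$, we have $\mathcal C\ne0$, and by symmetry every $\mathcal C_r\ne0$. Likewise $\mathcal C=\bigoplus_r\mathcal C_r'$.

*Step 2: The two splittings overlap.* We claim that, generically and for each $r\ge2$, a vector $\boldsymbol\xi$ with $\boldsymbol\xi^T\boldsymbol\Omega_{[1]}\mathbf S^{(r)}=\mathbf 0$ throughout $\mathcal C_1$ satisfies $\boldsymbol\xi^T\boldsymbol\Omega_{[1]}=\mathbf 0$ throughout $\mathcal C_1$.

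Otherwise the claim fails generically for all $r\ge2$, by symmetry. For a generic $\boldsymbol\Omega\in\mathcal C_1$, the row space of $\boldsymbol\Omega_{[1]}$ then contains, for each $r\ge2$, a nonzero vector annihilating $\mathbf S^{(r)}$. A fixed nonzero vector imposes $L$ independent conditions on $\mathbf s_r$. A fixed $D\times K$ matrix therefore imposes at least $L-D+1$ conditions on each source. As the sources are generic, $(R-1)(L-D+1)\le DK$. This is false for large $R,L$, because $K=O(R+L)$.

The projections onto the $\mathcal C'_j$ are left multiplications by matrices. By the claim and (14), they map $\mathcal C_1$ into itself. Their sum is the identity, so there is a nonzero $\boldsymbol\Omega\in\mathcal C_1\cap\mathcal C'_j$ for some $j$.

Take a rank factorization $\boldsymbol\Omega=\mathbf U\boldsymbol\omega$, with $\boldsymbol\omega\in\mathbb C^{\rho\times K}$. The matrix $\mathbf U$ is supported in one block for each parameter set. Therefore

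$$\mathbf U^T\mathbf X=\boldsymbol\beta*\mathbf s_1=\boldsymbol\beta'*\mathbf s'_j,\tag{15}$$

where $\boldsymbol\beta=\mathbf J^T\mathbf b_1$ and $\boldsymbol\beta'=\mathbf J'^T\mathbf b'_j$, with $\mathbf J,\mathbf J'\in\mathbb C^{D\times\rho}$ of rank $\rho$.

Let $\boldsymbol\omega(z)=\sum_k\boldsymbol\omega_kz^{K-k}$. The second condition in (14) gives $\boldsymbol\omega(z)^T\boldsymbol\beta'(z)=0$. The entries of $\mathbf b_j'$ are linearly independent, so $\rho\ge2$.

*Step 3: Bound the minimal indices.* Let $\mathbf b$ be generic and let $\mathbf J$ be any matrix of rank $\rho$. If $\mathbf a$ is an annihilator of $\mathbf J^T\mathbf b$ of least degree $m_1$, then $\mathbf J\mathbf a$ annihilates $\mathbf b$. It has coprime entries and a coefficient matrix of rank at most $\rho$. Such vectors form a set of dimension at most $\rho(m_1+1+D)$. By (F2), each imposes $L+m_1$ conditions on $\mathbf b$. Thus $(\rho-1)m_1\ge L-c$, where $c=D(D+1)$. With (F1), this gives

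$$\gamma\le c,\qquad m_i\le m_1+c,\qquad\Big|m_i-\frac L{\rho-1}\Big|\le c.\tag{16}$$

These bounds hold for both $\boldsymbol\beta$ and $\boldsymbol\beta'$.

Now view $\mathbf s'_j$ as the functional $z^i\mapsto(\mathbf s_j')_{K-i}$ on binary forms of degree $K+L-2$. By the first condition in (14), the entries of $\boldsymbol\omega(z)$, as forms of degree $K-1$, lie in its apolar ideal. By Sylvester's theorem [17, Sec. 1.3], this ideal is generically generated by two coprime forms $f_1,f_2$ of degrees $\lfloor(K+L)/2\rfloor$ and $\lceil(K+L)/2\rceil$.

Write $\boldsymbol\omega=f_1\mathbf a_1+f_2\mathbf a_2$. The relation $f_1\mathbf a_1^T\boldsymbol\beta'+f_2\mathbf a_2^T\boldsymbol\beta'=0$ has degree less than $\deg f_1+\deg f_2$. Both $\mathbf a_i$ therefore annihilate $\boldsymbol\beta'$, and one is nonzero. Hence $m_1'\le(K-L)/2$, and every $m_i'\le(K-L)/2+c$.

*Step 4: Confine the alternative source.* Fix $\mathbf b_1,\mathbf s_1,\mathbf J$ and the indices $m_i'$. By (5) and (15), an annihilator $\mathbf a$ of $\boldsymbol\beta'$ of degree $m_i'$ has $\mathbf a^T\boldsymbol\beta$ in a fixed space of dimension at most $2c$. By (F1) and (16), the kernel of $\mathbf a\mapsto\mathbf a^T\boldsymbol\beta$ in this degree has dimension at most $D(2c+1)$.

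A basis of annihilators of $\boldsymbol\beta'$ thus depends on a bounded number of parameters. It determines $\boldsymbol\beta'$ up to a factor of degree at most $c$. By (F2), relation (15) then determines $\mathbf s_j'$ up to at most $c$ further parameters. Letting $\mathbf J$ vary, we find that $\mathbf s_j'$ lies in a constructible set that depends only on $(\mathbf b_1,\mathbf s_1)$ and has dimension at most some $c'=c'(D)$.

*Step 5: Identify it.* By Step 4, the rows of $\mathbf Y'^{(n,j)}$ lie in a set of dimension at most $L+c'$ determined by $(\mathbf b_1,\mathbf s_1)$. Each row also has the form $\boldsymbol\xi^T\mathbf Y^{(n)}$ with $\boldsymbol\xi\in\mathbb C^{PR}$.

If $\boldsymbol\xi$ has a nonzero entry outside block 1, the affine map $(\mathbf s_2,\dots,\mathbf s_R)\mapsto\boldsymbol\xi^T\mathbf Y^{(n)}$ is surjective. The sources for which some such $\boldsymbol\xi$ gives a vector in the above set have codimension at least $K-L-c'-PR$. By (3), this is positive for large $L$.

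Generically, then, $\mathbf Y'^{(n,j)}$ and $\mathbf Y^{(n,1)}$ have the same row space for every $n$. After absorbing changes of basis, $\mathbf b_j'*\mathbf s_j'=\mathbf b_1*\mathbf s_1$. By (16), the minimal indices of $\mathbf b_j'$ are at most $L/(D-1)+c$. By (3), this is at most $(K-L)/2$ for large $R$, so Lemma II.1 applies.

The same holds for every source. Since $\mathbf Y^{(n)}$ has full row rank, the antenna responses agree as well. Together with Sections II-A and IV-A, this proves the following.

**Theorem IV.1.** *Assume (2).*

1. *If $K<K^*$, then (1) generically has infinitely many decompositions.*
2. *If $NP=2$, then (1) is generically unique if and only if $K\ge3L-1+\nu(R-1)$.*
3. *For all $N,P$ there is $c_0$ such that (1) is generically unique whenever $R,L\ge c_0$ and $K>K^*$.*

For $NP>2$, the theorem does not decide the case $K=K^*$.

## V. A lower bound for algebraic algorithms

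### A. Model of computation

An *algebraic algorithm of cost $\kappa$* is a sequence of at most $\kappa$ steps that starts from the data and the constant 1. A step either performs one of $+,-,\times,\div$, or adjoins a root of a monic polynomial whose coefficients have been computed. The product of the degrees of these polynomials is at most $\kappa$.

The algorithm *extracts a source* if, on a set of parameters of positive Lebesgue measure, some choice of roots produces a nonzero multiple of one of the $\mathbf s_r$.

This covers pivoting and other tests with finitely many outcomes, since one sequence of outcomes must succeed on a set of positive measure. In the exact case, the methods of [1] and Section III fit the model. Ranges and null spaces can be found by elimination, and one eigenvalue suffices for one source. Iterative methods that only converge in the limit are not covered.

### B. Source extraction leads to a test for noisy codewords

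Let $K>K^*$, and suppose that an algorithm of cost $\kappa$ extracts a source. Call a division-free arithmetic circuit with constant 1 *small* if its size is polynomial in $\kappa,I,K$.

Such a circuit has degree at most exponential in its size. If it computes a nonzero polynomial, any of its inputs can therefore be fixed to integers of polynomially many bits so that the polynomial stays nonzero and the circuit stays small. We call this *freezing* the inputs.

*Step 1: Obtain an equation for $\Sigma$.* First let $I=PR$. We remove divisions by carrying numerators and denominators separately. At a root step, we multiply the root by the common denominator of the coefficients, which keeps its polynomial monic. We also clear the denominators of the output $\widehat{\mathbf s}$. The algorithm now has $e\le\kappa$ *branches* on every input, namely the choices of roots counted with multiplicity.

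Let $\widehat{\mathbf S}$ be the Toeplitz matrix of the output, and let $\Delta$ be its top $L\times L$ minor. On a successful branch, generically,

$$\Delta\ne0,\qquad\operatorname{rank}\begin{bmatrix}\mathbf X^{(n)}\\ \widehat{\mathbf S}^T\end{bmatrix}\le P(R-1)+L\quad\text{for all }n.\tag{17}$$

For fixed $\widehat{\mathbf s}$ with $\Delta\ne0$, the rank conditions have codimension $D(K-L)-\nu(R-1)$ in $\mathbb C^{DR\times K}$. Since $K>K^*$, this exceeds the $K+L-2$ parameters of $\widehat{\mathbf s}$ up to scaling. So no $\widehat{\mathbf s}$ satisfies (17) when the entries of $\mathbf X$ are algebraically independent over $\mathbb Q$.

For one such $\mathbf X$, choose on each branch with $\Delta\ne0$ a minor that violates (17). Some combination $F$ of these minors, with coefficients in $\{0,\dots,e\}$, is nonzero on all those branches. Thus $F=0$ implies $\Delta=0$ on every branch. By applying automorphisms of $\mathbb C$, the same holds for all algebraically independent inputs.

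Consider

$$\Phi(\mathbf X,\tau)=\prod_{\text{branches}}(\tau+F).$$

The ring obtained by adjoining the roots formally is free of rank $e$ over $\mathbb Z[\mathbf X]$, and $\Phi$ is the determinant of multiplication by $\tau+F$. Represent the roots by block companion matrices and use division-free determinant computation [18]. This gives small circuits for the coefficients of $\Phi$. Let $f(\mathbf X)\tau^a$ be its lowest nonzero term.

Let $\mathbf X_0$ be an input with a branch satisfying (17). Approximate it by algebraically independent inputs. Each of these has $a$ branches with $F=\Delta=0$. By continuity of the roots of monic polynomials, $\mathbf X_0$ has at least $a$ such branches. It has a further branch with $F=0$ and $\Delta\ne0$. Hence $f(\mathbf X_0)=0$.

These inputs $\mathbf X_0$ are Zariski dense in $\Sigma$. So $f$ is nonzero, has a small circuit, and vanishes on $\Sigma$.

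If $I>PR$, supply the extra rows as $\mathbf C^{(n)}\mathbf X^{(n)}$ and treat the $\mathbf C^{(n)}$ as additional inputs. The same argument applies, and we freeze these inputs at the end.

*Step 2: Find sparse errors in $\Sigma$.* Let $\mathbf v_j=(j^k)_k$ for $j=1,\dots,K$, so that $p*\mathbf v_j=p(1/j)\mathbf v_j$ for every filter $p$. Let $\mathbf u\in\mathbb C^K$ be arbitrary. Let $\mathbf d_1,\dots,\mathbf d_D$ be combinations of the tones in a common set $\mathcal J$ of size at most $L-1$.

Put $q(z)=\prod_{j\in\mathcal J}(1-jz)$ and $\mathbf v=\sum_{j\in\mathcal J}\mathbf v_j$. Then $q*\mathbf v=0$. Choose $\mathbf s$ with $q*\mathbf s=\mathbf u$. By interpolation, choose $p_i$ of degree less than $L$ with $p_i*\mathbf v=\mathbf d_i$. As $\epsilon\to0$,

$$(q+\epsilon p_i)*(\mathbf s+\epsilon^{-1}\mathbf v)=\mathbf u+\mathbf d_i+\epsilon\,p_i*\mathbf s\ \longrightarrow\ \mathbf u+\mathbf d_i.$$

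In physical terms, strong tones in nearly common notches of the filters act as sparse errors in the frequency domain.

Let $\mathbf V=(j^k)_{j,k=1}^K$, which is nonsingular. Write $\mathbf X$ as a stack of $D$ blocks $\mathbf Z_i\mathbf V$ with $\mathbf Z_i\in\mathbb C^{R\times K}$, and regard $f$ as a polynomial in the $\mathbf Z_i$. Put

$$w=\lfloor(L-1)/(D-1)\rfloor,$$

and call a matrix *sparse* if each row has at most $w$ nonzero entries.

Let path $i$ of each source reach only the antennas of block $i$, and apply the above limit to each source. It follows that $f$ vanishes whenever $\mathbf Z_j=\mathbf F_j(\mathbf H+\mathbf E_2+\dots+\mathbf E_j)$ for $j=1,\dots,D$. Here $\mathbf F_j\in\mathbb C^{R\times R}$ and $\mathbf H\in\mathbb C^{R\times K}$ are arbitrary, and the $\mathbf E_j$ are sparse.

*Step 3: Isolate one codeword.* Let $\mathcal H_{i,0}$ be the set of tuples in which $\mathbf Z_1,\dots,\mathbf Z_{i-1}$ are arbitrary and

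$$\mathbf Z_j=\mathbf F_j(\mathbf H+\mathbf E_{i+1}+\dots+\mathbf E_j),\qquad j\ge i,$$

with sparse $\mathbf E_j$. For $i\ge2$, define $\mathcal H_{i,k}$ by also requiring each of the first $k$ rows of $\mathbf H$ to have the form $\mathbf t^T\mathbf Z_{i-1}+\mathbf e^T$ with $\mathbf e^T$ sparse.

By Step 2, $f$ vanishes on $\mathcal H_{1,0}$. It does not vanish on $\mathcal H_{D,0}$, which is the whole space. Take the least $i$ for which $f$ does not vanish on $\mathcal H_{i,0}$.

On $\mathcal H_{i,R}$ we have $\mathbf H=\mathbf T\mathbf Z_{i-1}+\mathbf E_i$. If $\mathbf T$ is nonsingular, the choice $\mathbf F_{i-1}=\mathbf T^{-1}$ places the tuple in $\mathcal H_{i-1,0}$. By continuity, $f$ vanishes on all of $\mathcal H_{i,R}$. There is thus a $k$ such that $f$ vanishes on $\mathcal H_{i,k}$ but not on $\mathcal H_{i,k-1}$.

Substitute the parametrization of $\mathcal H_{i,k-1}$ into $f$, with supports for which the result is nonzero. Freeze everything except $\mathbf G=\mathbf Z_{i-1}$ and the $k$th row $\mathbf y^T$ of $\mathbf H$. This proves the following unconditional statement.

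**Theorem V.1.** *Assume (2) and $K>K^*$. If an algebraic algorithm of cost $\kappa$ extracts a source, then a division-free circuit of size $(\kappa IK)^{O(1)}$ computes a nonzero integer polynomial $h(\mathbf G,\mathbf y)$ on $\mathbb C^{R\times K}\times\mathbb C^K$ such that*

$$h(\mathbf G,\ \mathbf G^T\mathbf t+\mathbf e)=0$$

*for all $\mathbf G$, all $\mathbf t$, and all $\mathbf e$ with at most $\lfloor(L-1)/(D-1)\rfloor$ nonzero entries.*

### C. Consequence under the LPN assumption

We use the following unproved assumption, a form of the large-field LPN assumption used in cryptography [19].

**Assumption $\mathrm{LPN}_\delta$** ($0<\delta<1$). Let $K=K(R)$ be polynomially bounded, and let $p=p(R)$ be any prime with polynomially many bits. Draw $\mathbf G\in\mathbb F_p^{R\times K}$ and $\mathbf t\in\mathbb F_p^R$ uniformly. Let each entry of $\mathbf e$ independently be uniform with probability $R^{-\delta}$, and zero otherwise. Then no family of polynomial-size Boolean circuits distinguishes $(\mathbf G,\mathbf G^T\mathbf t+\mathbf e)$ from a uniform pair with advantage $1/2$ for infinitely many $R$.

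Let $S$ be the circuit size in Theorem V.1. Then $h$ has degree at most $2^S$ and coefficients of absolute value at most $2^{2^S}$. A nonzero coefficient has at most $2^S$ prime divisors. Hence $h$ stays nonzero modulo some prime $p>2^{S+2}$ with $O(S)$ bits. By the Schwartz–Zippel lemma, it vanishes at a uniform pair with probability at most $1/4$.

For each support of $\mathbf e$, the identity in Theorem V.1 holds over $\mathbb Z$, and hence modulo $p$. Suppose that $K\le R^{\delta'}L$ with $\delta'<\delta$. The expected number of errors is then at most $LR^{\delta'-\delta}=o(w)$. By Markov's inequality, $h$ vanishes on an LPN sample with probability $1-o(1)$. Evaluating $h$ modulo $p$ therefore distinguishes the two distributions.

**Corollary V.2.** *Assume $\mathrm{LPN}_\delta$ and fix $\delta'<\delta$. Consider any sequence of sizes satisfying (2), with $R\to\infty$, with $I,L\le R^{O(1)}$, and with*

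$$K^*<K\le R^{\delta'}L.$$

*No family of algebraic algorithms of polynomial cost extracts a source along this sequence.*

For example, take $L=R$ and $K=K_R=O(R)$. The decomposition is generically unique by Theorem III.3. Yet $\mathrm{LPN}_\delta$ for a single $\delta>0$ already rules out extraction at polynomial cost.

## VI. Applications in array processing

With smoothing parameter $m$, the conditions in [1] require two matrices to have full column rank. The smoothed channel matrix has $(L+m-1)R$ columns, and under (1) its rank is at most $DRm$. The extended source matrix has $(L+m)R$ columns and is built from $K-m$ rows. These conditions therefore force

$$K\ge LR+(R+1)\left\lceil\frac{L-1}{D-1}\right\rceil.\tag{18}$$

The product $LR$ is unavoidable for an unstructured first step. If $K\le LR$, a generic block-Toeplitz source matrix has rank $K$ and fits any data.

For $R=L=20$ and two arrays with one path each, (18) requires 799 samples. Theorem III.3 needs 439 for $g=2$ and 249 for $g=4$. The exact minimum is 97. Table I makes the comparison at the record length $K=80$ used in [1]. Its entries are evaluations of (18), (4) and Theorem IV.1.

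**TABLE I.** Largest $R$ allowed by each bound, for $K=80$ and $I\ge PR$.

| $(N,P)$ | $L$ | Bound (18) | $g=2$ | $g=4$ | Exact limit |
|---|---|---|---|---|---|
| (2,1) | 3 | 15 | 19 | 25 | **37** |
| (2,1) | 5 | 8 | 12 | 18 | **34** |
| (2,1) | 10 | 3 | 6 | 8 | **26** |
| (2,1) | 20 | 1 | 2 | 4 | **11** |
| (1,2) | 3 | 15 | 15 | 17 | **19** |
| (1,2) | 5 | 8 | 10 | 13 | **17** |
| (1,2) | 10 | 3 | 5 | 8 | **13** |
| (1,2) | 20 | 1 | 2 | 4 | **6** |

## VII. Conclusion

Under (2) and for fixed $N,P$, generic noiseless separation with two-way diversity needs a record of length $\Theta(R+L)$. We determined this length exactly for two paths or two arrays, and to within one sample in the other cases when $R$ and $L$ are large. The product $RL$ in [1] can be divided by any constant in polynomial time. If $\mathrm{LPN}_\delta$ holds for all $\delta<1$, exact algebraic algorithms of polynomial cost cannot divide it by a power of $R$. Arrays with fewer than $PR$ antennas, sensitivity to noise, and the power of iterative methods on short records are not settled here.

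## References

[1] M. Sørensen, F. Van Eeghem, and L. De Lathauwer, "Blind multichannel deconvolution and convolutive extensions of canonical polyadic and block term decompositions," *IEEE Trans. Signal Process.*, vol. 65, no. 15, pp. 4132–4145, 2017.

[2] G. Xu, H. Liu, L. Tong, and T. Kailath, "A least-squares approach to blind channel identification," *IEEE Trans. Signal Process.*, vol. 43, no. 12, pp. 2982–2993, 1995.

[3] F. Van Eeghem, M. Sørensen, and L. De Lathauwer, "Tensor decompositions with several block-Hankel factors and application in blind system identification," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[4] Y. Li, K. Lee, and Y. Bresler, "Identifiability and stability in blind deconvolution under minimal assumptions," arXiv:1507.01308.

[5] P. Jung, F. Krahmer, and D. Stöger, "Blind demixing and deconvolution at near-optimal rate," arXiv:1704.04178.

[6] I. Domanov and L. De Lathauwer, "Generic uniqueness of a structured matrix factorization and applications in blind source separation," arXiv:1601.01173.

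[7] K. Camlibel and P. Rapisarda, "Beyond the fundamental lemma: from finite time series to linear system," arXiv:2405.18962.

[8] N. Johnston, B. Lovitz, and A. Vijayaraghavan, "Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond," in *Proc. FOCS*, 2023.

[9] H. Derksen, N. Johnston, and B. Lovitz, "$\mathcal X$-arability of mixed quantum states," arXiv:2409.18948.

[10] S. Telen and N. Vannieuwenhoven, "A normal form algorithm for tensor rank decomposition," *ACM Trans. Math. Softw.*, vol. 48, 2022.

[11] M. Bardet *et al.*, "Improvements of algebraic attacks for solving the rank decoding and MinRank problems," in *Proc. ASIACRYPT*, 2020.

[12] D. Eisenbud and F.-O. Schreyer, "Resultants and Chow forms via exterior syzygies," with an appendix by J. Weyman, *J. Amer. Math. Soc.*, vol. 16, 2003.

[13] L. Chiantini and G. Ottaviani, "On generic identifiability of 3-tensors of small rank," *SIAM J. Matrix Anal. Appl.*, vol. 33, 2012.

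[14] M. A. Forbes, A. Shpilka, and B. L. Volk, "Succinct hitting sets and barriers to proving algebraic circuits lower bounds," in *Proc. STOC*, 2017.

[15] G. D. Forney, "Minimal bases of rational vector spaces, with applications to multivariable linear systems," *SIAM J. Control*, vol. 13, 1975.

[16] J. Weyman, *Cohomology of Vector Bundles and Syzygies*. Cambridge University Press, 2003.

[17] A. Iarrobino and V. Kanev, *Power Sums, Gorenstein Algebras, and Determinantal Loci*. Springer, 1999.

[18] S. J. Berkowitz, "On computing the determinant in small parallel time using a small number of processors," *Inform. Process. Lett.*, vol. 18, 1984.

[19] A. Jain, H. Lin, and A. Sahai, "Indistinguishability obfuscation from LPN over $\mathbb F_p$, DLIN, and PRGs in NC⁰," in *Proc. EUROCRYPT*, 2022.
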